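# Calibrating the variation of eigenvectors for order determination

Claude

*Autonomous unpublished manuscript*

## 1 Introduction of the problem

**The problem.** Let $\hat M$ estimate a symmetric $p\times p$ matrix $M$, and let $M_1^*,\dots,M_n^*$ be bootstrap replicates. Write $\hat B_k$ and $B^*_{k,i}$ for the matrices of their first $k$ eigenvectors. The bootstrap eigenvector variation (BEV) of Ye & Weiss (2003), one of the two ingredients of the ladle estimator of Luo & Li (2016), is

$$f_n^0(k)=n^{-1}\sum_{i=1}^n\{1-|\det(\hat B_k^{\mathsf T}B^*_{k,i})|\}.$$

A small value is read as a sign that $\lambda_k(M)>\lambda_{k+1}(M)$. There are two typical uses.

- **Principal components.** Here $M=\Sigma+\sigma^2I_p$, and the rank $d$ of $\Sigma$ is the position of the last eigenvalue gap.
- **Canonical correlations and sufficient dimension reduction.** Here the order $d$ is the rank of a rectangular matrix $A$, and one usually works with $M=AA^{\mathsf T}$.

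How small is small? We ask whether there is a number $t$, the same for all models, such that $f_n^0(k)\le t$ is evidence of a gap at a stated significance level.

There are reasons to expect none. At a tie, the bootstrap does not reproduce the distribution of the eigenvectors. The limit of $f_n^0(k)$ is random, and its law depends on the covariance of $\hat M$. Moreover, the user looks at all $k$ before choosing one.

**The answer.** Suppose that $p$ is fixed, that $\hat M$ is asymptotically normal, and that the bootstrap reproduces this normal limit. Suppose also that the limiting noise almost surely splits a block of tied eigenvalues at the orders inspected. We show that the probability that $f_n^0(k)\le t$ for *at least one* of these orders is asymptotically at most

$$\min\{13.14\,t,\ \ 2t+Ct^{51/50}\}. \tag{1}$$

Here $C$ is an absolute constant, which we do not compute. The bound does not depend on the dimension, the covariance or the number of orders inspected, and the leading constant 2 cannot be improved. So twice the lowest point of the BEV plot over the tied block is, to first order at small levels, a p-value. No multiplicity correction is needed.

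The splitting condition is mild for principal components. It fails for $\hat A\hat A^{\mathsf T}$, and there we show that no universal threshold exists. Under a mild nondegeneracy condition, the calibration is restored by tracking left and right singular vectors together.

## 2 Previous solutions I: stability under resampling

- **BEV and the ladle.** Ye & Weiss (2003) look for a jump in the BEV plot. Luo & Li (2016) show, under regularity assumptions, that the BEV is of order roughly $n^{-1}$ at a gap and not of smaller order than $(\log\log n)^{-2}$ at a tie. They add a rescaled scree plot to obtain a consistent estimator.
- **Subspace stability selection.** Taeb, Shah & Chandrasekaran (2020), building on Meinshausen & Bühlmann (2010), retain subspaces that are stable under subsampling. They bound an expected amount of false discovery.
- **Pros and cons.** Pros: no limiting distribution has to be derived. Cons: these results attach no significance level to an observed value of the BEV. In the simulations of Luo & Li, none of three cut-offs for the Ye–Weiss plot is best for all models.

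## 3 Previous solutions II: tests and null distributions

- **Tests on eigenvalues.** Rank tests with asymptotically correct level are given by Bura & Yang (2011), Chen & Fang (2019) and Nordhausen, Oja & Tyler (2022), among others. Hall et al. (2009) repair the bootstrap at ties. These methods use eigenvalues and a null distribution constructed for the purpose. We do not claim greater power than theirs.
- **Rank verification.** For a Gaussian vector with any covariance, Sood (2025) shows that the top $k$ coordinates can be verified by one two-sided test, extending Gutmann & Maymin (1987). This is the closest result we know. It implies the bound $2t$ in our problem when the noise matrix is diagonal and a single $k$ is fixed in advance. It also allows unequal means, which we do not treat.
- **Noise sensitivity.** Chatterjee (2014), Bordenave, Lugosi & Zhivotovskiy (2020) and Zhu & Kunisky (2026) show that eigenvectors of large Wigner-type matrices decorrelate under small perturbations.
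- **Pros and cons.** Pros: the conclusions are precise. Cons: none of them covers the BEV under general matrix noise. In the diagonal case an eigenspace either stays put or jumps by a right angle, whereas in general it can turn gradually. For a general covariance it need not decorrelate at all.

## 4 New method: the last stable order

We say that a symmetric matrix $A$ has a *gap at $k$* if $\lambda_k(A)>\lambda_{k+1}(A)$. Let $V_k(A)$ be the span of its first $k$ eigenvectors. Let $\theta_k(A,B)$ be the largest principal angle between $V_k(A)$ and $V_k(B)$. Let $D_k(A,B)$ be one minus the product of the cosines of all the principal angles. Then

$$f_n^0(k)=n^{-1}\sum_iD_k(\hat M,M_i^*),\qquad 1-\cos\theta_k\le D_k .$$

The method rests on the following observation, made precise in Lemma 1.

> **Of two independent noise matrices, each can serve as a bootstrap perturbation of the other. They cannot both have a leading eigenspace that withstands this perturbation with both signs, even if the two eigenspaces have different dimensions.**

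Fix a largest order $k_{\max}$. We consider two estimators. In both, $k=0$ always qualifies, and ties among sample eigenvalues are broken by any measurable rule.

- **Thresholded BEV:**
$$\hat d_t=\max\{k\le k_{\max}: f_n^0(k)\le t\}.$$
- **Mirror rule.** Take $m$ replicates $M_j^*$ and their mirror images $2\hat M-M_j^*$. Let $\tilde d_m$ be the largest $k\le k_{\max}$ for which all $2m$ matrices have their $V_k$ within angle $22^\circ$ of $V_k(\hat M)$.

Because both take the *last* stable order, ties among the first $d$ eigenvalues do no harm. Under the assumptions of Theorem 3, the choices $t=0.0038$ and $m=19$ each give an asymptotic 95% lower confidence bound for $d$.

## 5 Theory of the calibration

We begin with the limit problem, where the results hold exactly and in every dimension. Let $Z$ be a centred Gaussian symmetric $q\times q$ matrix with arbitrary, possibly singular, covariance. Let $Z',Z_1,Z_2,\dots$ be independent copies. For a nonempty $\mathcal K\subset\{1,\dots,q-1\}$, call $(Z,\mathcal K)$ *admissible* if $Z$ almost surely has a gap at every $k\in\mathcal K$. Define

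$$F=\min_{k\in\mathcal K}E\{D_k(Z,Z+Z')\mid Z\},\qquad G=\min_{k\in\mathcal K}E\{1-\cos\theta_k(Z,Z+Z')\mid Z\}.$$

Thus $F$ is the lowest point of the limiting BEV plot, and $G\le F$. Put $\kappa=1-\cos(\pi/8)$, so that $1/\kappa<13.14$.

**Theorem 1.** *Let $(Z,\mathcal K)$ be admissible.*

*(a) For every $t>0$, $\ \mathrm{pr}(F\le t)\le \mathrm{pr}(G\le t)\le t/\kappa$.*

*(b) For every $m\ge1$ and $0\le a<\pi/8$,*
$$\mathrm{pr}\Big\{\min_{k\in\mathcal K}\ \max_{j\le m,\ \pm}\theta_k(Z,Z\pm Z_j)\le a\Big\}\le\frac1{m+1}.$$

*The bound in (b) is attained, and for $a>\pi/8$ the probability can be arbitrarily close to 1. In (a), the constant $1/\kappa$ is the best possible for $G$. The best constant for $F$ is at least $4+2\sqrt2\approx6.83$.*

So the constant 2 is not valid at all levels. Our main result is that it is correct at small levels, uniformly over all admissible pairs.

**Theorem 2.** *There is an absolute constant $C$ such that, for $0<t\le1/2$,*
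$$2t\ \le\ \sup\mathrm{pr}(F\le t)\ \le\ \sup\mathrm{pr}(G\le t)\ \le\ 2t+Ct^{51/50},$$
*where the suprema are over all $q$ and all admissible $(Z,\mathcal K)$.*

The lower bound comes from a $2\times2$ diagonal matrix, for which $2F$ is the p-value of the two-sided $z$-test. To first order, nothing is less favourable, whatever the dimension, the covariance or the number of orders searched.

To return to data, we make three assumptions, with $p$ and the distribution of the data fixed.

- **Asymptotic normality.** $n^{1/2}(\hat M-M)$ converges in distribution to a centred Gaussian matrix $H$.
- **Bootstrap consistency.** Given the data, the law of $n^{1/2}(M^*-\hat M)$ converges weakly, in probability, to that of $H$.
- **Splitting.** The eigenvalues of $M$ satisfy $\lambda_d>\lambda_{d+1}=\dots=\lambda_{d+q}>\lambda_{d+q+1}$, with $\lambda_0=\infty$ and $\lambda_{p+1}=-\infty$, and $d\le k_{\max}<d+q$. If $\Gamma$ is an orthonormal basis of the tied eigenspace, then $Z=\Gamma^{\mathsf T}H\Gamma$ almost surely has gaps at $1,\dots,k_{\max}-d$.

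**Theorem 3.** *Under these assumptions, for fixed $t>0$ and $m\ge1$, we have $\mathrm{pr}(\hat d_t<d)\to0$ and $\mathrm{pr}(\tilde d_m<d)\to0$. Moreover, $\limsup_n\mathrm{pr}(\hat d_t>d)$ is at most (1), and $\limsup_n\mathrm{pr}(\tilde d_m>d)\le1/(m+1)$.*

The convergence in Theorem 3 is for each fixed distribution. We make no claim of uniformity.

## 6 Examples

- **Principal components.** Let $\hat M$ be the sample covariance matrix of i.i.d. vectors $X$ with a density and finite fourth moments. The first two assumptions are standard. No nonzero quadratic form in $\Gamma^{\mathsf T}(X-EX)$ is almost surely constant, so $Z$ has a density on the symmetric matrices. Theorem 3 therefore applies with $k_{\max}=p-1$.

- **One-sided singular vectors have no universal threshold.** Let $\hat A$ be the mean of $n$ independent $2\times2$ matrices with independent centred normal entries, of variance 1 in the first row and $\varepsilon^2$ in the second. Take $\hat M=\hat A\hat A^{\mathsf T}$, so that $d=0$. If $\Xi,\Xi'$ are independent copies of one observation, then $f_n^0(1)$ converges in distribution to
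$$E\big[D_1\{\Xi\Xi^{\mathsf T},(\Xi+\Xi')(\Xi+\Xi')^{\mathsf T}\}\mid\Xi\big].$$
As $\varepsilon\to0$, both leading eigenvectors tend to the first coordinate axis, so this variable tends to 0 in probability. For every $t>0$, the asymptotic probability of a false gap can thus be made arbitrarily close to 1.

- **Two-sided singular vectors do have one.** Let $A$ be $p_1\times p_2$ of rank $d<\min(p_1,p_2)$, and let $\hat A$ satisfy the first two assumptions. Use
$$\hat M=\mathcal D(\hat A),\qquad \mathcal D(A)=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}.$$
The leading eigenvectors are the stacked left and right singular vectors, divided by $\sqrt2$. Here $Z=\mathcal D(\Xi)$, where $\Xi$ is the limiting error compressed to the left and right kernels of $A$. If $\Xi$ has a density, its singular values are almost surely distinct and positive. Theorem 3 then applies with $k_{\max}=\min(p_1,p_2)$.

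The next three examples prove the sharpness statements in Theorems 1 and 2. Write $\Phi$ for the standard normal distribution function.

- **Diagonal noise.** Let $Z=\mathrm{diag}(z,-z)$ with $z\sim N(0,1)$. Then $F=G=\Phi(-|z|)$ is uniform on $(0,1/2)$. The event in Theorem 1(b) is $\{|z|>\max_j|z_j|\}$, which has probability $1/(m+1)$.

- **Anticommuting noise.** Take real symmetric matrices $J_1,\dots,J_N$ of size $q=2^N$ with $J_i^2=I$, trace zero and $J_iJ_j=-J_jJ_i$ for $i\ne j$. Tensor products of the two real Pauli matrices and the identity provide them. Let $Z=\sum z_iJ_i$ with $z\sim N(0,I_N)$, and let $\mathcal K=\{q/2\}$. The projection on $V_{q/2}(Z)$ is $(I+Z/|z|)/2$. Hence $\theta_{q/2}(Z,Z\pm Z')$ is half the angle between $z$ and $z\pm z'$. It tends to $\pi/8$ in probability as $N\to\infty$, and so $G\to\kappa$.

- **Vector noise.** Let $Z=\mathcal D(z)$ with $z\sim N(0,I_N)$, and let $\mathcal K=\{1\}$. The leading eigenvector is $(z/|z|,1)/\sqrt2$. So $F\to(1-2^{-1/2})/2=1/(4+2\sqrt2)$ in probability.

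The last example shows that the constant 2 is special to eigenspaces.

- **A statistic that is not an eigenspace.** For $z\sim N(0,1)$, let $V(z)$ be the line in the plane at angle $\pi/2$, $3\pi/4$, $\pi/4$ or $0$, according as $z$ lies in $(-\infty,-a)$, $[-a,0)$, $(0,a]$ or $(a,\infty)$. Then $V(-z)\perp V(z)$, so the proof of Theorem 1 applies. For $|z|>a$ the variation is
$$w\,\Phi(a-|z|)+(1-w)\,\Phi(-a-|z|),\qquad w=1-2^{-1/2}.$$
Take $a=(2r)^{-1}\log\{(1-w)/w\}$ and let $r\to\infty$. The variation at $|z|=r$ is $t\sim2\{w(1-w)\}^{1/2}\Phi(-r)$. It is at most $t$ with probability at least $2\Phi(-r)$, which eventually exceeds $2.19\,t$.

## 7 Proofs

### 7.1 Proof of Theorem 1

**Lemma 1.** *If $A$, $B$, $A+B$, $A-B$ and $B-A$ have gaps at $k$ and at $l$, then*
$$\theta_k(A,A-B)+\theta_k(A,A+B)+\theta_l(B,B+A)+\theta_l(B,B-A)\ge\pi/2.$$

*Proof.* By symmetry, assume $k\le l$. For subspaces $U,W$, let $\alpha(U,W)$ be the largest angle between a line in $U$ and the nearest line in $W$. This is a one-sided Hausdorff distance in projective space, so it obeys the triangle inequality. It vanishes if $U\subset W$, and it is the largest principal angle if the dimensions agree. Consider the chain
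$$V_k(A-B),\quad V_k(A),\quad V_k(A+B)\subset V_l(A+B),\quad V_l(B),\quad V_l(B-A).$$
The sum in the lemma is therefore at least $\alpha\{V_k(A-B),V_l(B-A)\}$. A top eigenvector of $A-B$ lies in $V_k(A-B)$. It is also a bottom eigenvector of $B-A$, so it is orthogonal to $V_l(B-A)$. The last angle is thus $\pi/2$. ∎

For (a), let $k$ attain the minimum defining $G$. Let $G'$ and $l$ be the corresponding objects for $Z'$, and put $S=\{G\le t\}$ and $S'=\{G'\le t\}$. Lemma 1 applies almost surely to $(Z,Z')$. Call its four angles $\vartheta_1,\dots,\vartheta_4$. Since $1-\cos$ is convex and increasing on $[0,\pi/2]$,
$$4\kappa\,1_S1_{S'}\le 1_S\sum_{i=1}^2(1-\cos\vartheta_i)+1_{S'}\sum_{i=3}^4(1-\cos\vartheta_i).$$
Each of the four terms has expectation $E(G1_S)\le t\,\mathrm{pr}(S)$. Hence $\kappa\,\mathrm{pr}(S)^2\le t\,\mathrm{pr}(S)$.

For (b), put $Z_0=Z$. Call $i\in\{0,\dots,m\}$ a winner if some $k\in\mathcal K$ has $\theta_k(Z_i,Z_i\pm Z_j)\le a$ for all $j\ne i$ and both signs. By Lemma 1 there is almost surely at most one winner. By exchangeability, $0$ is a winner with probability at most $1/(m+1)$. This tournament count is in the spirit of Barber et al. (2021). Sharpness was shown in Section 6. ∎

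### 7.2 Proof of Theorem 2

The lower bound was shown in Section 6. For the upper bound we may assume that $t$ is below an absolute constant. Throughout, $C$ denotes absolute constants.

The proof has three parts. First, a very stable eigenspace is nearly invariant for all typical noise matrices, so it behaves almost like a set of coordinates. Second, a tournament argument gives an integrated inequality with the sharp constant. Third, isoperimetry turns the integrated inequality into a tail bound.

Let $\Delta(A)=\lambda_1(A)-\lambda_q(A)$. Subtracting a multiple of $I$ and rescaling, we may assume $\mathrm{tr}\,Z=0$ and $E\Delta(Z)=1$. Let $\mathcal L$ be the linear support of $Z$, with the Euclidean norm $|\cdot|$ in which its law $\gamma$ is standard normal. Then $\Delta$ is a norm on $\mathcal L$. We use three known facts.

- **Seminorms.** For a seminorm $\nu$ and $u>0$, Gaussian concentration gives $\mathrm{pr}\{\nu(Z)>(1+u)E\nu(Z)\}\le e^{-u^2/\pi}$. For a norm, $\mathrm{pr}\{\nu(Z)\le\delta E\nu(Z)\}\le C\delta$ (Latała, 1999).

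- **Shifts.** If $\gamma(S)\le\Phi(-r)$, then $\gamma(S-A)\le\Phi(-r+|A|)$ for $A\in\mathcal L$. This is the Neyman–Pearson lemma.

- **Symmetric isoperimetry.** Barchiesi & Julin (2020, Corollary 1) prove that there is an $m_0>0$, independent of the dimension, with the following property. A set $S=-S$ with $\gamma(S)=2\Phi(-a)\le m_0$ has Gaussian perimeter at least $2\Phi'(a)$, that of the complement of a strip.

  Let $S=-S$ be closed, with closed $u$-neighbourhood $S^u$. By the coarea formula, $\Phi^{-1}\{\gamma(S^u)/2\}$ then grows at rate at least 1 while $\gamma(S^u)\le m_0$. Therefore
$$\gamma(S)\ge2\Phi(-a)\ \Longrightarrow\ \gamma(S^u)\ge2\Phi(-a+u),\quad\text{provided }2\Phi(-a+u)\le m_0. \tag{2}$$

Below, $U$ and $W$ are proper nonzero subspaces of $\mathbb R^q$, and $P_U$ is the orthogonal projection on $U$. Quadratic forms are always evaluated at unit vectors, and $\|\cdot\|$ is the Euclidean or operator norm. Define
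$$b_U(X)=\|(I-P_U)XP_U\|,\qquad o_U(X)=\max_{v\in U^\perp}v^{\mathsf T}Xv-\min_{v\in U}v^{\mathsf T}Xv .$$

**Lemma 2.** *Let $X$ have a gap at $k=\dim U$, and let $\theta$ be the largest principal angle between $U$ and $V=V_k(X)$. Then*
$$b_U(X)\le\Delta(X)\sin\theta,\qquad o_U(X)\cos\theta\le2b_U(X).$$

*Proof.* We have $b_U(X)=\|[X,P_U]\|=\|[X-cI,P_U-P_V]\|$ for every $c$. Take $c$ to be the midpoint of the spectrum and use $\|P_U-P_V\|=\sin\theta$. This gives the first inequality.

For the second, write $o_U(X)=\beta-\alpha$, where $\beta$ and $\alpha$ are the maximum and minimum in its definition. We may assume $\beta>\alpha$. At least one of $\lambda_k(X)-\alpha$ and $\beta-\lambda_{k+1}(X)$ is at least $o_U(X)/2$.

In the first case, the minimizer $v\in U$ satisfies $P_U(X-\alpha I)v=0$. Hence
$$b_U(X)\ge\|(X-\alpha I)v\|\ge\tfrac12o_U(X)\|P_Vv\|\ge\tfrac12o_U(X)\cos\theta .$$
The second case is the same, with $U^\perp$ and $V^\perp$. ∎

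Put $\eta=t^{1/4}$. Define a set of symmetric matrices and a function on $\mathcal L$ by
$$K_U=\{X:b_U(X)\le\eta,\ o_U(X)\le\eta\},\qquad \psi(A)=\inf_U\mathrm{pr}(A+Z'\notin K_U).$$
The infimum runs over subspaces of all dimensions from 1 to $q-1$. Since $K_{U^\perp}=-K_U$, the function $\psi$ is even. By the shift inequality it is continuous, and
$$\psi(A)\le\Phi(-r)\ \Longrightarrow\ \psi(B)\le\Phi(-r+|A-B|). \tag{3}$$

**Lemma 3.** *With $t_1=t+t^{6/5}$, we have $\mathrm{pr}(G\le t)\le\gamma(\psi\le t_1)+t^2$.*

*Proof.* Let $R=\log(1/t)$. For small $t$, any seminorm of $Z$ exceeds $R$ times its mean with probability at most $t^2$. So it suffices to show $\psi(A)\le t_1$ for a value $A$ of $Z$ at which $G\le t$ and $\Delta(A)\le R$.

Let $k$ attain the minimum in $G$. Put $U=V_k(A)$ and $\theta=\theta_k(A,A+Z')$. Then $E\sin^2\theta\le2t$. Since $b_U(A)=0$, we have $b_U(A+Z')=b_U(Z')$. Lemma 2 and the Cauchy–Schwarz inequality give
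$$Eb_U(Z')\le\{E\Delta(A+Z')^2\}^{1/2}(2t)^{1/2}\le CRt^{1/2}.$$
So $b_U(A+Z')\le CR^2t^{1/2}\le\eta$ outside an event of probability $t^2$.

Outside that event, $A+Z'\notin K_U$ forces $o_U(A+Z')>\eta$. Lemma 2 then gives $\cos\theta\le CR^2t^{1/4}$. By Markov's inequality applied to $1-\cos\theta$,
$$\psi(A)\le t^2+\frac{t}{1-CR^2t^{1/4}}\le t_1.\qquad∎$$

The next lemma takes the place of Lemma 1 for the sets $K_U$.

**Lemma 4.** *Let $X,Y$ be independent copies of $\sqrt2Z$. Let $\mathcal E$ be the event that there are $U,W$ with $X,Y\in K_U$ and $X,-Y\in K_W$. Then $\mathrm{pr}(\mathcal E)\le C\eta^{1/11}$.*

*Proof.* Put $\delta=\eta^{1/11}$, which is small. Outside an event of probability $C\delta$, both $\Delta(X)$ and $\Delta(Y)$ lie in $[\delta,1/\delta]$. We work on this event.

Write $x(v)=v^{\mathsf T}Xv$ and $y(v)=v^{\mathsf T}Yv$. Say that a corner of the rectangle $[\lambda_q(X),\lambda_1(X)]\times[\lambda_q(Y),\lambda_1(Y)]$ is *reached* if some point $(x(v),y(v))$ is within $2\delta^3$ of it in each coordinate.

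By Weyl's inequality, the extreme values of $v^{\mathsf T}Av$ over $U\cup U^\perp$ are within $b_U(A)$ of $\lambda_1(A)$ and $\lambda_q(A)$. In particular,
$$A\in K_U\ \Longrightarrow\ \max_{v\in U}v^{\mathsf T}Av\ge\lambda_1(A)-2\eta,\quad\min_{v\in U^\perp}v^{\mathsf T}Av\le\lambda_q(A)+2\eta. \tag{4}$$

*Step 1: a dichotomy.* We claim that on $\mathcal E$ at least one of the following holds:

(i) $\Delta(X+sY)\le\Delta(X)+6\eta$ for all $|s|\le\delta^4$;

(ii) two adjacent corners are reached.

The claim is unaffected by adding multiples of $I$ to $X$ and $Y$. So in this step assume $\min_Ux=\min_Uy=0$. Then $x,y\ge0$ on $U$, $\ x,y\le\eta$ on $U^\perp$, and $|y|\le1/\delta$ everywhere.

Suppose first that $\lambda_1(X)\ge\delta^3$ and $\lambda_q(X)\le-\delta^3$. For $0\le s\le\delta^4$,
$$-\delta^3\le x-sy\le\lambda_1(X)\ \text{ on }U,\qquad \lambda_q(X)-\eta\le x-sy\le\delta^3+\eta\ \text{ on }U^\perp .$$
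Since $b_U(X-sY)\le2\eta$, it follows that $\Delta(X-sY)\le\Delta(X)+6\eta$.

In the remaining cases we show (ii).

- If $\lambda_1(X)<\delta^3$, let $v$ maximize $y$ on $U$. By (4),
$$x(v)+y(v)\ge\lambda_1(X)+\lambda_1(Y)-\delta^3-3\eta. \tag{5}$$
- If $\lambda_q(X)>-\delta^3$, let $v$ minimize $y$ on $U^\perp$. Then (5) holds for the pair $(-X,-Y)$. Replacing $(X,Y,U,W)$ by $(-X,-Y,U^\perp,W^\perp)$ preserves both $\mathcal E$ and (ii).

We may therefore assume (5). Since $b_W(X+Y)\le2\eta$, some $v\in W\cup W^\perp$ satisfies (5) with $5\eta$ in place of $3\eta$. This $v$ is within $\delta^3+5\eta$ of the corner $(\lambda_1(X),\lambda_1(Y))$ in each coordinate. Now use $X,-Y\in K_W$, the bounds (4), and $6\eta\le\delta^3$.

- If $v\in W^\perp$, let $w$ minimize $y$ on $W$. Then $y(w)\le\lambda_q(Y)+2\eta$ and $x(w)\ge x(v)-\eta$. So the corner $(\lambda_1(X),\lambda_q(Y))$ is reached.
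- If $v\in W$, let $w$ minimize $x$ on $W^\perp$. Then $x(w)\le\lambda_q(X)+2\eta$ and $y(w)\ge y(v)-\eta$. So the corner $(\lambda_q(X),\lambda_1(Y))$ is reached.

We have shown that either (ii) holds, or (i) holds for $s\le0$. Replacing $(Y,U,W)$ by $(-Y,W,U)$ deals with $s\ge0$, and the claim follows.

*Step 2: the probability of (ii).* The law of $(X,Y)$ is invariant under sign changes and interchange. So it suffices to treat the two corners with first coordinate $\lambda_1(X)$. For $s=16\delta^2$, put
$$T=\lambda_1(X+sY)+\lambda_1(X-sY)-2\lambda_1(X).$$
Convexity gives $T\ge0$. Since $X\pm sY$ is distributed as $(1+s^2)^{1/2}X$, and $E\lambda_1(X)=2^{-1/2}$, we have $ET\le s^2$. If both corners are reached, then
$$T\ge s\Delta(Y)-8\delta^3\ge8\delta^3 .$$
By Markov's inequality, this has probability at most $32\delta$.

*Step 3: the probability of (i).* The rotated pair
$$X_\phi=X\cos\phi+Y\sin\phi,\qquad Y_\phi=-X\sin\phi+Y\cos\phi$$
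has the same law as $(X,Y)$. Let $\Theta$ be the set of $\phi$ on the circle for which this pair satisfies (i) and $\Delta(X_\phi)\ge\delta$.

Suppose that $\phi,\phi'\in\Theta$ are at distance $u\le\delta^4/2$. Since $X_{\phi'}=\cos u\,(X_\phi\pm Y_\phi\tan u)$, we have
$$\Delta(X_{\phi'})\le\Delta(X_\phi)\cos u+6\eta,$$
and likewise with $\phi$ and $\phi'$ interchanged. Adding the two inequalities gives $1-\cos u\le6\eta/\delta$, so $u\le C\delta^5$.

Thus $\Theta$ meets each arc of length $\delta^4/2$ in a set of measure at most $C\delta^5$. Its total measure is at most $C\delta$. By Fubini's theorem, $\mathrm{pr}(0\in\Theta)\le C\delta$. ∎

**Lemma 5.** *For every Borel set $S\subset\mathcal L$,*
$$\gamma(S)^2\le4\int_S\psi\,d\gamma+Ct^{1/44}.$$

*Proof.* Say that $A$ *resists* $B$ if $A+B$ and $A-B$ lie in a common $K_U$. This relation is closed, by compactness of the Grassmannians. As $Z'$ is symmetric in law, $A$ fails to resist $Z'$ with probability at most $2\psi(A)$.

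If $Z$ and $Z'$ resist each other, then $\mathcal E$ holds for the independent matrices $X=Z+Z'$ and $Y=Z-Z'$. So on $\{Z\in S,Z'\in S\}$, either $\mathcal E$ holds or one of $Z,Z'$ fails to resist the other. Take probabilities and apply Lemma 4. ∎

*Completion of the proof.* We may assume $m_0\le2\Phi(-1)$. Define $r_0\ge2$ by $2\Phi(-r_0+1)=m_0$. Write $t_1=\Phi(-r)$; for small $t$ we have $r>r_0$. Suppose that, for some $0<h\le1$,
$$\gamma(\psi\le t_1)\ge2\Phi(-r+h). \tag{6}$$

The set $\{\psi\le t_1\}$ is closed and symmetric. By (3), $\psi\le\Phi(-x)$ on its $(r-x)$-neighbourhood. So for $r_0\le x\le r$, (2) gives
$$\gamma\{\psi\le\Phi(-x)\}\ge2\Phi(-x+h)\ge2(1+h)\Phi(-x).$$
The last step uses $\Phi'(x)\ge x\Phi(-x)$.

Put $v_0=2\Phi(-r_0)$, an absolute constant. By the last display, the quantile function $Q$ of $\psi(Z)$ satisfies
$$Q(v)\le t_1+\frac{v}{2(1+h)},\qquad 0<v\le v_0 .$$
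As $\gamma$ has no atoms, there is a set $S$ with $\gamma(S)=v_0$ and $\int_S\psi\,d\gamma=\int_0^{v_0}Q(v)\,dv$. Lemma 5 yields
$$v_0^2\le4v_0t_1+\frac{v_0^2}{1+h}+Ct^{1/44}.$$
Hence $h\le C_1t^{1/44}$ for an absolute constant $C_1$.

It follows that (6) is false for $h=2C_1t^{1/44}$. Since $\Phi'(x)/\Phi(-x)\le x+1$ for $x\ge0$, and $r\le\{2\log(1/t)\}^{1/2}$,
$$\gamma(\psi\le t_1)<2\Phi(-r+h)\le2t_1e^{(r+1)h}\le2t+Ct^{51/50}.$$
Lemma 3 completes the proof. ∎

### 7.3 Proof of Theorem 3

We first record a standard perturbation fact. Let $M_n=M+n^{-1/2}h_n$, where $h_n\to h$ are deterministic. The invariant subspace of $M_n$ for eigenvalues $d+1,\dots,d+q$ has an orthonormal basis $\Gamma_n=\Gamma+O(n^{-1/2})$. Since $(M-\lambda_{d+1}I)\Gamma=0$,
$$n^{1/2}\Gamma_n^{\mathsf T}(M_n-\lambda_{d+1}I)\Gamma_n=\Gamma_n^{\mathsf T}h_n\Gamma_n+O(n^{-1/2})\to\Gamma^{\mathsf T}h\Gamma .$$
So $V_d(M_n)\to V_d(M)$. If $\Gamma^{\mathsf T}h\Gamma$ has a gap at $k$, then also
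$$V_{d+k}(M_n)\to V_d(M)\oplus\Gamma V_k(\Gamma^{\mathsf T}h\Gamma). \tag{7}$$
The common summand $V_d(M)$ contributes only zero principal angles.

Let $H_n=n^{1/2}(\hat M-M)$, and let $\mu_n$ be the conditional law of $n^{1/2}(M^*-\hat M)$. The pair $(H_n,\mu_n)$ converges in distribution to $H$ together with its law. By Skorokhod's representation we may take this convergence to be almost sure.

Put $\mathcal K=\{1,\dots,k_{\max}-d\}$. Almost surely, $Z$ and $Z\pm Z'$ have gaps at every $k\in\mathcal K$. By (7), the extended continuous mapping theorem and the boundedness of $D_k$, the conditional mean of $D_{d+k}(\hat M,M^*)$ converges to $E\{D_k(Z,Z+Z')\mid Z\}$ for all $k\in\mathcal K$. The conditional mean of $D_d(\hat M,M^*)$ converges to 0. Averaging over $n$ replicates adds only $O_P(n^{-1/2})$.

Thus $f_n^0(d)\to0$ in probability, which gives $\mathrm{pr}(\hat d_t<d)\to0$. If $\mathcal K$ is empty, overestimation is impossible. Otherwise $\min_{k\in\mathcal K}f_n^0(d+k)\to F$ in distribution. The portmanteau theorem gives
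$$\limsup_n\mathrm{pr}(\hat d_t>d)\le\mathrm{pr}(F\le t),$$
and Theorems 1(a) and 2 apply.

In the same way, the $2m$ angles of the mirror rule tend to 0 at order $d$. At the orders $d+k$ they converge jointly in distribution to $\theta_k(Z,Z\pm Z_j)$. Since $22^\circ<\pi/8$, the portmanteau theorem and Theorem 1(b) give the remaining claims. ∎
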